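\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{The worst-case size of the conjugate of a nonconvex quadratic function over a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmarkar and Lucet proposed a linear-time method for the conjugate of nonconvex bivariate piecewise linear-quadratic functions, which begins with the convex envelope of each piece. We bound the size of these objects for a single quadratic over a polytope with $n$ facets in fixed dimension $d\ge3$. We count the affine pieces of the convex envelope, each of which forces a vertex in the subdivision of the conjugate.

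For every nonconvex quadratic, some polytope gives $\Omega(n^{\lfloor d^2/4\rfloor})$ affine pieces, and this is tight when the quadratic is concave. For every indefinite quadratic, such as $x_1x_2$, the worst-case exponent is at least $(d-2)(d-3)/3$. With at least one negative and $\lfloor\sqrt d\rfloor$ positive eigenvalues, it lies between $d^2/2-3d^{3/2}$ and $d(d+1)/2$. In all cases the conjugate is made of only $O(n^{\lfloor d/2\rfloor})$ distinct quadratics. The lower bounds concern explicit subdivisions, not implicit or lifted descriptions.
\end{abstract}

\section{Introduction}\label{s:intro}

Two tasks call for explicit formulas for a nonconvex quadratic over a polytope. Global optimization uses its convex envelope as the strongest convex relaxation. Computational convex analysis uses its conjugate, from which the conjugate of a piecewise linear-quadratic (PLQ) function is assembled. Either task takes at least as long as writing down the answer, so we ask how large the answer can be.

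Much is known in the plane. Gardiner and Lucet~\cite{GL} computed conjugates of convex PLQ functions. Locatelli~\cite{Loc} described the convex envelope of $x_1x_2$ over a convex polygon, and G\"o\ss{} et al.~\cite{GKKK} treated nonconvex polygons. Karmarkar and Lucet~\cite{KL1} proposed to conjugate a nonconvex PLQ function in linear time by convexifying each piece, conjugating the results, and taking their maximum. From experiments with $x_1x_2$, they conjectured that the conjugate has one piece for each vertex and each convex edge of the domain \cite[Conjecture~1]{KL1}, and that the work is linear in the number of edges \cite[Conjecture~2]{KL1}. Their sequel~\cite{KL2} names three or more variables as a direction for future work.

In dimension $d$, a polytope with $n$ facets has $O(n^{\lfloor d/2\rfloor})$ faces~\cite{McM}. Amenta and Ziegler~\cite{AZ} showed that a planar projection can already have this many vertices. Bach, Disser, Huiberts and Mosis~\cite[Theorem~1.3]{BDHM} placed those vertices on a parabola. G\"artner, Jaggi and Maria~\cite{GJM} obtained exponentially many pieces for parametric convex quadratic programs. Over the cube, explicit envelopes with $d!$ affine pieces are known~\cite{TRX}. The earlier lower bounds known to us for one quadratic over one polytope are all of the form $n^{O(d)}$.

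We show that the exponent is quadratic in $d$ as soon as the function has one negative eigenvalue. For a quadratic $q$ on $\R^d$, let $V_q(n)$ be the largest number of affine pieces of its convex envelope over a polytope with at most $n$ facets. An algorithm that lists the pieces of the envelope, or the vertices of the subdivision of the conjugate, needs at least $V_q(n)$ steps in the worst case.

For fixed $d\ge3$ we prove four results.
\begin{enumerate}
\item Every nonconvex $q$ has $V_q(n)=\Omega(n^{\lfloor d^2/4\rfloor})$. If $q$ is also concave, then $V_q(n)=\Theta(n^{\lfloor d^2/4\rfloor})$.
\item Every indefinite $q$ has $V_q(n)=\Omega(n^{(d-2)(d-3)/3})$. In high dimension, the single term $x_1x_2$ is therefore worse than every concave quadratic.
\item If $q$ has at least one negative and $\lfloor\sqrt d\rfloor$ positive eigenvalues, then $V_q(n)=\Omega(n^{d^2/2-3d^{3/2}})$. Every $q$ has $V_q(n)=O(n^{d(d+1)/2})$, so the leading term $d^2/2$ is optimal.
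\item For one quadratic over one polytope, the count in \cite[Conjecture~1]{KL1} holds in every dimension: the conjugate uses one quadratic for each face on which $q$ is strictly convex. Thus the growth comes from the way these quadratics meet.
\end{enumerate}
The lower bounds are the main contribution. The upper bounds follow from standard tools. We do not rely on the results of~\cite{KL1,KL2}, and we make no claim about bivariate functions with several pieces.

Several ingredients of the construction have precedents. Lemma~\ref{l:digits} is a variant of the parabola construction in~\cite{BDHM}. We prove it because we need it for an epigraph. Pardalos and Vavasis~\cite{PV} used one concave square to force a discrete choice. Multiplying face counts by placing polygons in independent planes is familiar from Minkowski sums~\cite{FW}, and grids of flats give lower bounds for Voronoi diagrams~\cite{Aro}. Our main tool, Proposition~\ref{p:glue}, puts $d+1$ large epigraphs on the boundary of one polytope without adding any dimension. This is what gives the exact exponent in the concave case.

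Section~\ref{s:prelim} fixes the notation and Section~\ref{s:count} proves the bounds. Section~\ref{s:examples} gives examples, and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries}\label{s:prelim}

We write $|\cdot|$ for the Euclidean norm, $e_j$ for a unit coordinate vector, and $I_P$ for the function equal to $0$ on $P$ and $+\infty$ elsewhere. The eigenvalues of a quadratic $q(x)=x^TQx+(\text{affine})$ are those of the symmetric matrix $Q$. Polytopes are bounded and convex. The upper bound theorem~\cite{McM} implies that, for fixed $D$, a polyhedron in $\R^D$ defined by $n$ inequalities has $O(n^{\lfloor D/2\rfloor})$ faces.

The conjugate of $g:\R^d\to\R\cup\{+\infty\}$ is $g^*(s)=\sup_x(s^Tx-g(x))$, and $\co g$ is its convex envelope. An affine function $\ell\le g$ is a \emph{minorant}, with \emph{contact set}
\[C(g,\ell)=\{x: g(x)=\ell(x)\}.\]
A minorant is an \emph{affine piece} if its contact set contains $d+1$ affinely independent points. It is \emph{simplicial} if the contact set consists of exactly $d+1$ affinely independent points. Let $V(g)$ be the number of affine pieces, and set
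\[V_q(n)=\max\{V(q+I_P): P\subset\R^d \text{ a full-dimensional polytope with at most } n \text{ facets}\}.\]
Two quadratics are \emph{equivalent} if they differ by an invertible affine change of variables and an added affine function. Equivalent quadratics have the same $V_q$.

Let $f$ be continuous on a polytope $P$ and $+\infty$ outside. The convex hull of its graph is compact, so each $x\in P$ is a convex combination $\sum\lambda_jx^j$ with $\co f(x)=\sum\lambda_jf(x^j)$. For a minorant $\ell$ with gradient $s$ and nonempty contact set, this fact and Fenchel's equality give
\begin{equation}\label{eq:contact}
\{x:\co f(x)=\ell(x)\}=\co C(f,\ell)=\partial f^*(s).
\end{equation}
Hence $V(f)$ counts the distinct affine functions that agree with $\co f$ on a nonempty open set. Merging adjacent regions cannot reduce it.

By~\eqref{eq:contact}, $V(f)$ also counts the points $s$ at which $\partial f^*(s)$ has nonempty interior. Along a smooth curve through such a point with velocity $y\ne0$, the one-sided derivatives of $f^*$ are the maximum and the minimum of $y^Tx$ over $\partial f^*(s)$, and these differ. So $s$ is a vertex of every partition of $\R^d$ into smooth submanifolds on each of which $f^*$ is polynomial.

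\begin{example}
For $x_1x_2$ over $[0,1]^2$, the affine pieces are $0$ and $x_1+x_2-1$. Their gradients $(0,0)$ and $(1,1)$ are the two vertices of the subdivision of the conjugate $\max\{0,s_1,s_2,s_1+s_2-1\}$.
\end{example}

\section{Counting Pieces}\label{s:count}

Let $f=q+I_P$, where $P\subset\R^d$ is a full-dimensional polytope with $n$ facets. Call a nonempty face $F$ of $P$ \emph{positive} if $Q$ is positive definite on the linear space parallel to $F$. Vertices are positive. For $x_1x_2$ in the plane, the other positive faces are the convex edges of~\cite{KL1}.

For a positive face $F$, the function $s^Tx-q(x)$ has a unique maximizer $x_F(s)$ on $\aff F$. Let $\varphi_F(s)$ be the maximum value. The map $x_F$ is affine and onto $\aff F$, and $\varphi_F$ is a polynomial of degree at most two with $\nabla\varphi_F=x_F$.

\begin{proposition}\label{p:formulas}
The polynomials that agree with $f^*$ on a nonempty open set are exactly the $\varphi_F$ with $F$ positive, and these are pairwise distinct. Moreover, every extreme point of $\partial f^*(s)$ equals $x_F(s)$ for some positive face $F$.
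\end{proposition}

\begin{proof}
By~\eqref{eq:contact}, an extreme point $x$ of $\partial f^*(s)$ maximizes $s^Tx-q(x)$ over $P$. Let $F$ be the face that contains $x$ in its relative interior. Then $x$ is stationary along $F$, and $Q$ is positive semidefinite along $F$. If $y\neq0$ is parallel to $F$ and $y^TQy=0$, then $x\pm\eps y$ are maximizers for small $\eps$, contradicting extremality. So $F$ is positive and $x=x_F(s)$. In particular,
\begin{equation}\label{eq:max}
f^*(s)=\max\{\varphi_F(s): F\text{ positive},\ x_F(s)\in P\}.
\end{equation}
If a polynomial $\psi$ equals $f^*$ on an open set, then $\prod_F(\psi-\varphi_F)$ vanishes there, so $\psi$ is one of the $\varphi_F$. These are distinct because the range of $\nabla\varphi_F$ is $\aff F$.

Conversely, fix a positive face $F$. Let $\sigma$ be the sum of the slacks of the facet inequalities that are tight on $F$. The common zero set of these slacks is $\aff F$, so $\sigma(x)\ge c\dist(x,\aff F)$ on $P$ for some $c>0$. Take $\bar x$ in the relative interior of $F$, and a bounded open neighbourhood $U$ of $\nabla q(\bar x)$ with $x_F(U)\subset F$. The functions $r^Tx-q(x)$, $r\in U$, have a common Lipschitz constant $L$ on a ball containing $P$ and its orthogonal projection onto $\aff F$. Therefore
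\[r^Tx-q(x)-(L/c)\sigma(x)\le\varphi_F(r)\qquad(x\in P),\]
with equality at $x_F(r)$. Up to a constant, the left side is $s^Tx-q(x)$ with $s=r-(L/c)\nabla\sigma$. Also $x_F(s)=x_F(r)$, since $\sigma$ vanishes on $\aff F$. Thus $f^*=\varphi_F$ on a translate of $U$.
\end{proof}

\begin{proposition}\label{p:upper}
Fix $d$. Every quadratic satisfies $V_q(n)=O(n^{(d+1)\lfloor d/2\rfloor})$. Every concave quadratic satisfies $V_q(n)=O(n^{\lfloor d^2/4\rfloor})$.
\end{proposition}

\begin{proof}
There are $N=O(n^{\lfloor d/2\rfloor})$ positive faces. If $\partial f^*(s)$ has nonempty interior, it has affinely independent extreme points $x_{F_0}(s),\dots,x_{F_d}(s)$. Then $s$ solves $\varphi_{F_j}=\varphi_{F_0}$, $j=1,\dots,d$, and the Jacobian of this system is nonsingular at $s$. By B\'ezout's theorem, $d$ equations of degree at most two in $d$ unknowns have at most $2^d$ nonsingular solutions. Hence $V(f)\le2^d\binom N{d+1}$.

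If $q$ is concave, only the vertices are positive. By~\eqref{eq:max}, the epigraph of $f^*$ is then a polyhedron in $\R^{d+1}$ defined by $N$ inequalities. It has $O(N^{\lceil d/2\rceil})$ faces, and $V(f)$ is its number of vertices. Finally, $\lfloor d/2\rfloor\lceil d/2\rceil=\lfloor d^2/4\rfloor$.
\end{proof}

\subsection{Construction}\label{s:construction}

Fix $0\le p\le d-2$. Write points of $\R^d$ as $x=(t,w,v)\in\R\times\R\times\R^{d-2}$, and let $u\in\R^p$ be the first $p$ coordinates of $v$.

A \emph{patch} is a pair $(\Phi,G)$ of the following kind. The map $\Phi:\R^{d-1}\to\R^d$ has the form
\[\Phi(h)=(\tau,\tau^2,\Lambda h),\]
where $\tau$ is a constant and $\Lambda$ is affine, of any rank. The function $G:\R^{d-1}\to\R$ is a maximum of finitely many affine functions and is coercive, that is, $G(h)\to+\infty$ as $|h|\to\infty$. The number of these affine functions is the \emph{size} of the patch. Patches $(\Phi_i,G_i)$, $i=1,\dots,K$, define the \emph{model function}
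\begin{equation}\label{eq:model}
g(x)=|u|^2+\min\{G_i(h): 1\le i\le K,\ \Phi_i(h)=x\},
\end{equation}
where $\min\emptyset=+\infty$.

The construction has three steps.
\begin{enumerate}
\item Encode $m^k$ points of a parabola with $O(km)$ affine functions of $2k-1$ variables.
\item Combine $d+1$ patches into a model function with many simplicial minorants.
\item Replace the model function by one quadratic over one polytope, keeping at least as many affine pieces.
\end{enumerate}

\subsubsection{Step 1}

\begin{lemma}\label{l:digits}
Let $k\ge1$ and $m\ge2$ be integers. There are a set $A$ of $m^k$ nonnegative integers, a linear form $\pi$ on $\R^{2k-1}$, and a coercive function $\Gamma\ge\max\{0,|\pi|-1\}$ with the following properties. The function $\Gamma$ is a maximum of $2k(m+1)$ affine functions. For $\alpha\in A$ and $c=\alpha\pm\frac1{16}$,
\begin{equation}\label{eq:digits}
\Gamma(h)-2c\,\pi(h)+c^2-\tfrac1{256}\ge0\qquad(h\in\R^{2k-1}).
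\end{equation}
Equality is attained, and only at points with $\pi(h)=\alpha$.
\end{lemma}

\begin{proof}
Identify $\R^{2k-1}$ with the pairs $h=(a,\omega)\in\R^k\times\R^k$ such that $\sum_j\omega_j=0$. Put $\beta=16m$ and
\[\pi(h)=\sum_{j=1}^k\beta^{j-1}a_j,\qquad r_j=\sum_{i<j}\beta^{i-j}a_i.\]
Then $\pi^2=\sum_j\beta^{2j-2}a_j(a_j+2r_j)$. Let $A$ be the set of values of $\pi$ at the digit vectors $a\in\{0,\dots,m-1\}^k$. Define
\[\gamma_j(a)=\max_{l=0,\dots,m-1}\Big(2l(a_j+r_j)-l^2+\tfrac34|a_j-l|\Big),\]
which is a maximum of $2m$ affine functions. With $\theta=a_j-l$, the $l$th term equals
\[a_j(a_j+2r_j)+\big(\tfrac34|\theta|-\theta^2-2r_j\theta\big).\]

On the box $D=[-\frac12,m-\frac12]^k$ we have $|r_j|\le(m-\frac12)/(\beta-1)\le\frac1{16}$. The last parenthesis is then at least $|\theta|/8$ when $|\theta|\le\frac12$, and it is negative when $|\theta|\ge1$. Hence
\[\gamma_j(a)\ge a_j(a_j+2r_j)+\tfrac18\dist(a_j,\Z)\qquad(a\in D),\]
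with equality at digit vectors.

Let $\Gamma_0(h)=k\max_j(\beta^{2j-2}\gamma_j(a)+\omega_j)$. Its minimum over $\omega$ is $\sum_j\beta^{2j-2}\gamma_j(a)$. Since $\dist(\pi,\Z)\le\sum_j\beta^{j-1}\dist(a_j,\Z)$, we obtain
\begin{equation}\label{eq:sharp}
\Gamma_0\ge\pi^2+\tfrac18\dist(\pi,\Z)\qquad(a\in D).
\end{equation}
At each digit vector, $\Gamma_0=\pi^2$ for a suitable $\omega$.

Now put $\rho(a)=\max_j\max\{-a_j,\,a_j-m+1\}$ and $\Gamma=\max\{\Gamma_0,L\rho\}$ with $L>0$. This is a maximum of $2km+2k$ affine functions. An upper bound on $\Gamma$ bounds first $a$ and then $\omega$, so $\Gamma$ is coercive.

Outside $D$ we have $\rho>\frac12$, and so $1+|a|_\infty\le\rho+m\le(2m+1)\rho$. For large $L$, therefore, $\Gamma\ge\max\{0,|\pi|-1\}$ holds outside $D$, and the finitely many inequalities~\eqref{eq:digits} hold strictly there.

In $D$, the bound $\Gamma\ge\max\{0,|\pi|-1\}$ follows from~\eqref{eq:sharp}. For $c=\alpha\pm\frac1{16}$ put $\theta=\pm(\pi-\alpha)$. By~\eqref{eq:sharp}, the left side of~\eqref{eq:digits} is at least
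\[\theta(\theta-\tfrac18)+\tfrac18\dist(\theta,\Z).\]
This is positive for $\theta\notin[0,\frac18]$ and equals $\theta^2$ on $[0,\frac18]$. So~\eqref{eq:digits} holds, and equality forces $\pi=\alpha$. At the digit vector of $\alpha$ we have $\rho\le0$, so a suitable $\omega$ gives $\Gamma=\alpha^2$ and equality.
\end{proof}

\subsubsection{Step 2}

The role of positive eigenvalues is easiest to see in the plane. The function $|\xi|^2$ restricted to $M$ points has $O(M)$ affine pieces. Restricted to a square grid of $M$ lines, it has one for each square, and hence $\Theta(M^2)$. We use such a grid in $\R^{p+1}$. Each family of parallel hyperplanes costs only one patch, because $|u|^2$ supplies the curvature along the hyperplanes and $\Gamma$ supplies it across them. We then combine $b$ independent grids.

\begin{proposition}\label{p:model}
Let $k,b\ge1$ and $m\ge2$ be integers, and put $B=d+1-p-b(p+1)$. Assume that
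\begin{equation}\label{eq:params}
2k\le d-p,\qquad B\ge3,\qquad B\ge b+\min\{p,1\}.
\end{equation}
Then there are $d+1$ patches of size at most $d(m+2)$ whose model function has at least $m^{kb(p+1)}$ simplicial minorants.
\end{proposition}

\begin{proof}
Identify $\R^d$ with the affine space
\[\Big\{(u,\xi^1,\dots,\xi^b,\eta)\in\R^p\times(\R^{p+1})^b\times\R^B:\ \sum_i\eta_i=1\Big\}.\]
Since $B\ge3$, the functions $t=\sum_ii\eta_i$, $w=\sum_ii^2\eta_i$ and $v=(u,\xi^1,\dots,\xi^b,\eta_4,\dots,\eta_B)$ are affine coordinates on it. Any affine map into this space with constant $\eta=e_i$ has the form required of a patch, with $\tau=i$.

\emph{Patches.} Take $A,\pi,\Gamma$ from Lemma~\ref{l:digits}. Write $h=(u,h',h'')\in\R^p\times\R^{2k-1}\times\R^{d-p-2k}$ and set
\[G(h)=\max\{\Gamma(h'),\ |(u,h'')|_\infty-S\},\qquad S=1+\max A.\]
The second term is omitted when $d=2k$. The function $G$ is coercive and is a maximum of $2k(m+1)+2(d-2k)\le d(m+2)$ affine functions.

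For $i=1,\dots,b$ and $j=0,\dots,p+1$, patch $(i,j)$ sends $h$ to the point with the same $u$, with $\eta=e_i$, and with $\xi^{i'}=0$ for $i'\ne i$. Its remaining coordinates and its function are
\begin{align*}
\xi^i&=(u_1,\dots,u_{j-1},\pi(h'),u_j,\dots,u_p),& G_{ij}&=G&&(j\ge1),\\
\xi^i&=(\pi(h')+\tfrac18,u_1,\dots,u_p),& G_{i0}&=G+\tfrac14\pi(h')+\tfrac1{64}&&(j=0).
\end{align*}
The function $G_{i0}$ is coercive because $|\pi(h')|\le G+1$.

We add $B-b+p$ patches whose maps are constant. For $i=b+1,\dots,B$, take the point $(u,\xi,\eta)=(0,0,e_i)$ with the function $|h|_\infty$. For $j=1,\dots,p$, take the point $(e_j,0,e_B)$ with the function $|h|_\infty-1$. In total there are $b(p+2)+B-b+p=d+1$ patches.

\emph{Minorants.} Choose $c^1,\dots,c^b\in(A+\frac1{16})^{p+1}$ and let
\[\ell=\sum_{i=1}^b\Big(2(c^i)^T\xi^i+\big(\tfrac1{256}-|c^i|^2\big)\eta_i\Big).\]
This gives $m^{kb(p+1)}$ distinct affine functions. We check that each is a minorant with exactly one contact point on each patch.

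At the point of a constant patch, $\ell=0$; here we use $B>b$ when $p>0$. The value which that patch contributes to~\eqref{eq:model} is also $0$.

On patch $(i,j)$ with $j\ge1$, dropping the superscript $i$, we have
\[|u|^2+G_{ij}(h)-\ell\ \ge\ \sum_{l\ne j}(\xi_l-c_l)^2+\Big[\Gamma(h')-2c_j\pi(h')+c_j^2-\tfrac1{256}\Big].\]
By Lemma~\ref{l:digits}, the right side is nonnegative and can vanish only when $\xi=c-e_j/16$. This value of $\xi$ determines $u$, and hence the point. Equality is attained with $h''=0$, since $|u|_\infty\le S$ and $\Gamma\ge0$ then give $G=\Gamma$.

On patch $(i,0)$, the same computation gives the sum over $l\neq1$ and the bracket with $c_1-\frac18\in A-\frac1{16}$ in place of $c_j$. The unique contact point has $\xi=c+e_1/16$.

\emph{Independence.} As $\sum\eta_i=1$, it suffices to show that the $d+1$ contact points are linearly independent. For $i\le b$, the coordinates $(\xi^i,\eta_i)$ vanish except at the points from the patches $(i,j)$. There they equal
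\[(c^i+e_1/16,\,1),\quad(c^i-e_1/16,\,1),\ \dots,\ (c^i-e_{p+1}/16,\,1),\]
which are independent. So these points have coefficient zero in any linear relation. The remaining points $(0,0,e_i)$ and $(e_j,0,e_B)$ are also independent.
\end{proof}

\subsubsection{Step 3a}

We first show that simplicial minorants survive approximation. The hypotheses below are a weak form of epi-convergence~\cite[Chapter~7]{RW}.

\begin{lemma}\label{l:stable}
Let $g:\R^d\to\R\cup\{+\infty\}$ have $M$ distinct simplicial minorants, and let $X$ be the union of their contact sets. Let $f_\nu$ be continuous on a polytope $P_\nu$ and $+\infty$ outside, with $\bigcup_\nu P_\nu$ bounded. Assume:
\begin{enumerate}
\item[(a)] if $x_\nu\to x$ along a subsequence, then $\liminf f_\nu(x_\nu)\ge g(x)$ along it;
\item[(b)] every $x\in X$ is the limit of points $x_\nu$ with $\limsup f_\nu(x_\nu)\le g(x)$.
\end{enumerate}
Then $V(f_\nu)\ge M$ for all large $\nu$.
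\end{lemma}

\begin{proof}
It suffices to find, for each of the given minorants $\ell$, affine pieces $\ell_\nu$ of $f_\nu$ that converge to $\ell$. Subtracting $\ell$, assume $\ell=0$. Let $x^0,\dots,x^d$ be the zeros of $g$, let $\bar x$ be their barycenter, and take $x^j_\nu\to x^j$ as in (b).

For large $\nu$, the points $x_\nu^j$ lie in $P_\nu$ and are affinely independent. The barycentric coordinates of $\bar x$ with respect to them tend to $1/(d+1)$. Hence $\bar x$ is interior to $P_\nu$, and $f_\nu$ has a minorant $\ell_\nu$ with $\ell_\nu(\bar x)=\co f_\nu(\bar x)$.

By (a) and boundedness, $\ell_\nu(\bar x)\ge\min f_\nu\ge-o(1)$. By (b), $\ell_\nu(x_\nu^j)\le o(1)$ for every $j$. Together these force $\ell_\nu(x_\nu^j)\to0$ for every $j$, so the coefficients of $\ell_\nu$ tend to zero. By (a) again, every accumulation point of a sequence $y_\nu\in C(f_\nu,\ell_\nu)$ is one of the $x^j$.

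Suppose that $C(f_\nu,\ell_\nu)$ lies in a hyperplane for infinitely many $\nu$. By~\eqref{eq:contact} and Carath\'eodory's theorem, $\bar x$ is then a convex combination of $d$ of its points. Passing to a limit expresses $\bar x$ as a convex combination of at most $d$ of the $x^j$, which is impossible. So $\ell_\nu$ is an affine piece for all large $\nu$.
\end{proof}

\subsubsection{Step 3b}

We now attach the epigraph of each $G_i$ near a different vertex of a polygon inscribed in the parabola $w=t^2$. Each epigraph is flattened so much that its inequalities are slack at the other vertices. A large multiple of $w-t^2$ then both selects the vertices and restores the heights.

\begin{proposition}\label{p:glue}
Let $q$ have at least one negative and at least $p$ positive eigenvalues. Suppose that the model function of $K$ patches of size at most $n_0$ has $M$ distinct simplicial minorants. Then
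\[V_q\big(K(n_0+1)+2d\big)\ge M.\]
\end{proposition}

\begin{proof}
Write $v=(u,y)$. After a linear change of variables, the quadratic part of $q$ is $|u|^2-t^2+q_0(w,y)$ for some quadratic form $q_0$. Rescaling $t$ and $(w,y)$ shows that, for all $\eps,\delta>0$, the function $q$ is equivalent to
\[q_{\eps,\delta}(x)=|u|^2+\delta^{-5}(w-t^2)+\eps q_0(w,y).\]

Let $X$ be the union of the $M$ contact sets. For each $x\in X$, fix a pair $(i,h)$ that attains the minimum in~\eqref{eq:model}. Choose $R$ with $|v|_\infty<R$ on $X$.

\emph{The polytope.} Write $\Phi_i(h)=(\tau_i,\tau_i^2,\Lambda_ih)$ and fix a small $\eps>0$. Choose pairwise distinct $t_i$ with $|t_i-\tau_i|\le\eps$, and let $T=\co\{(t_i,t_i^2)\}_{i=1}^K$. Change the coefficients of $\Lambda_i$ by at most $\eps$ to get a surjective map $\Lambda_i^\eps$. Complete it to an affine bijection $h\mapsto(\theta_i(h),\Lambda_i^\eps h)$ from $\R^{d-1}$ to $\R\times\R^{d-2}$, and let $H_i$ be the inverse. For $0<\delta<1$, define $P$ by
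\begin{gather}
(t,w)\in T+[-\delta^3,\delta^3]^2,\qquad |v|_\infty\le R,\label{eq:P1}\\
w\ \ge\ 2t_it-t_i^2+\delta^5\,G_i\Big(H_i\Big(\frac{t-t_i}{\delta^4},\,v\Big)\Big),\qquad i=1,\dots,K.\label{eq:P2}
\end{gather}
These conditions amount to at most $(K+4)+2(d-2)+Kn_0=K(n_0+1)+2d$ linear inequalities.

In the next two estimates, the constants in $O(\cdot)$ may depend on $\eps$ and on the choices above. They do not depend on $\delta$ or on the point considered.

\emph{Lower estimate.} Let $(t,w,v)\in P$ satisfy $\delta^{-5}(w-t^2)\le1/\eps$. Choose $(t',w')\in T$ within $\delta^3$ of $(t,w)$ in each coordinate. Then $0\le w'-t'^2=O(\delta^3)$. If $t'$ lies between two consecutive values $t_i<t_j$, then
\[w'-t'^2\ge(t'-t_i)(t_j-t').\]
So $t'$ is within $O(\delta^3)$ of one of the values $t_1,\dots,t_K$. Call it $t_i$, and put $h=H_i((t-t_i)/\delta^4,v)$. Inequality~\eqref{eq:P2} says that $w-t^2\ge\delta^5G_i(h)-(t-t_i)^2$. Therefore
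\begin{equation}\label{eq:lower}
(t,w)=(t_i,t_i^2)+O(\delta^3),\qquad v=\Lambda_i^\eps h,\qquad\delta^{-5}(w-t^2)\ge G_i(h)-O(\delta).
\end{equation}

\emph{Upper estimate.} For each of the finitely many pairs $(i,h)$ fixed for $X$, consider the point
\[t=t_i+\delta^4\theta_i(h),\qquad w=2t_it-t_i^2+\delta^5G_i(h),\qquad v=\Lambda_i^\eps h.\]
It satisfies
\begin{equation}\label{eq:upperest}
(t,w)=(t_i,t_i^2)+O(\delta^4),\qquad\delta^{-5}(w-t^2)\le G_i(h).
\end{equation}
Thus~\eqref{eq:P1} holds when first $\eps$ and then $\delta$ are small. The $i$th inequality in~\eqref{eq:P2} holds with equality. For $j\ne i$,
\[w-2t_jt+t_j^2=(t_i-t_j)^2+O(\delta^4),\]
whereas $\delta^5G_j(H_j((t-t_j)/\delta^4,v))=O(\delta)$, because $G_j\circ H_j$ grows at most linearly. So the point lies in $P$ for small $\delta$.

\emph{The limit.} Choose $\delta=\delta(\eps)$ so that all these points lie in $P$ and the error terms in~\eqref{eq:lower} and~\eqref{eq:upperest} have magnitude at most $\eps$. Let $\eps=1/\nu$, and let $f_\nu=q_{\eps,\delta}+I_P$. The polytopes are uniformly bounded, so $\eps q_0\to0$ uniformly on them. Condition (b) of Lemma~\ref{l:stable} follows from~\eqref{eq:upperest}.

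For (a), we may assume that $x_\nu\to x$ and $f_\nu(x_\nu)\to z<+\infty$ along a subsequence. Then $\delta^{-5}(w_\nu-t_\nu^2)$ is bounded above, so~\eqref{eq:lower} applies to $x_\nu$ for large $\nu$. Pass to a subsequence on which the index $i$ is constant. The corresponding values $G_i(h_\nu)$ are bounded above, so by coercivity $h_\nu\to h$ along a further subsequence. Then $x=\Phi_i(h)$ and $z\ge|u|^2+G_i(h)\ge g(x)$.

Lemma~\ref{l:stable} now gives $V(f_\nu)\ge M$ for large $\nu$.
\end{proof}

We can now put the three steps together.

\begin{theorem}\label{t:explicit}
Let $q$ be a quadratic on $\R^d$ with at least one negative and at least $p\ge0$ positive eigenvalues, where $d\ge3p+4$. Put
\[\kappa(d,0)=\fl{\frac{d^2}4},\qquad\kappa(d,p)=(p+1)\fl{\frac{d-p}2}\fl{\frac{d-p}{p+2}}\quad(p\ge1).\]
Then, for every $n\ge5d(d+1)$,
\[V_q(n)\ \ge\ \left(\fl{\frac n{d(d+1)}}-3\right)^{\kappa(d,p)}.\]
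\end{theorem}

\begin{proof}
Let $k=\lfloor(d-p)/2\rfloor$. If $p=0$, take $b=\lceil d/2\rceil$. Then $B=\lfloor d/2\rfloor+1\ge\max\{3,b\}$. If $p\ge1$, take $b=\lfloor(d-p)/(p+2)\rfloor\ge2$. Then $B\ge b+1\ge3$. In both cases~\eqref{eq:params} holds and $kb(p+1)=\kappa(d,p)$.

Apply Propositions~\ref{p:model} and~\ref{p:glue} with $m=\lfloor n/(d(d+1))\rfloor-3\ge2$. The number of facets is at most
\[(d+1)\big(d(m+2)+1\big)+2d\le d(d+1)(m+3)\le n.\qedhere\]
\end{proof}

\begin{theorem}\label{t:main}
Fix $d\ge3$, and let $q$ be a nonconvex quadratic on $\R^d$.
\begin{enumerate}
\item[(i)] $V_q(n)=\Omega(n^{\lfloor d^2/4\rfloor})$ and $V_q(n)=O(n^{d(d+1)/2})$.
\item[(ii)] If $q$ is concave, then $V_q(n)=\Theta(n^{\lfloor d^2/4\rfloor})$.
\item[(iii)] If $q$ is indefinite, then $V_q(n)=\Omega(n^{(d-2)(d-3)/3})$.
\item[(iv)] If $q$ has at least $\lfloor\sqrt d\rfloor$ positive eigenvalues, then $V_q(n)=\Omega(n^{d^2/2-3d^{3/2}})$.
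\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds come from Proposition~\ref{p:upper}. The lower bound in (i) and (ii) is Theorem~\ref{t:explicit} with $p=0$ when $d\ge4$. Section~\ref{s:three} proves it for $d=3$.

For $p\ge1$ and $d\ge3p+4$, estimating the two floors gives
\[\kappa(d,p)\ \ge\ \frac{p+1}{2(p+2)}(d-p-1)(d-2p-1)\ \ge\ \frac{d^2}2-\frac{d^2}{2(p+2)}-\frac{(3p+2)d}2.\]
The first inequality with $p=1$ proves (iii) for $d\ge7$. The second with $p=\lfloor\sqrt d\rfloor$ proves (iv) for $d\ge16$. For smaller $d$, both statements follow from (i).
\end{proof}

Conjecture~2 of~\cite{KL1} measures the input by its edges. In three or more variables the output is superlinear even if the input lists every face of the polytope.

\begin{corollary}
Fix $d\ge3$ and a nonconvex quadratic $q$ on $\R^d$. There are polytopes $P$ with an arbitrarily large total number $E$ of faces such that $V(q+I_P)=\Omega(E^{\lceil d/2\rceil})$. If $q$ has at least $\lfloor\sqrt d\rfloor$ positive eigenvalues, there are also such polytopes with $V(q+I_P)=\Omega(E^{d-6\sqrt d})$.
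\end{corollary}

\begin{proof}
Take polytopes that attain $V_q(n)$, and use Theorem~\ref{t:main} with $E=O(n^{\lfloor d/2\rfloor})$. The number $E$ is unbounded because $V(q+I_P)\le2^dE^{d+1}$.
\end{proof}

\section{Examples}\label{s:examples}

\subsection{Three variables}\label{s:three}

The case $d=3$ is an adaptation of the classical quadratic-size triangulation of a cyclic polytope; see~\cite[Section~6.1]{DRS}. In coordinates $(t,w,y)$, let
\[P=\co\{(i^2,i,i^5): i=1,\dots,N\},\qquad g=-t^2+I_P,\]
where $N\ge4$. This polytope has at most $2N-4$ facets.

Take integers with $1\le i$ and $i+2\le j\le N-1$. Some nonzero polynomial
\[\psi(z)=c_0+c_1z+c_2z^2+c_4z^4+c_5z^5\]
vanishes at $i,i+1,j,j+1$. By Descartes' rule of signs, its five coefficients are nonzero and alternate in sign, these four roots are simple, and there is no other positive root. Normalize $c_4=-1$. Then $c_5>0$, so $\psi$ is positive at all other positive integers.

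Let $\ell=-(c_0+c_2t+c_1w+c_5y)$. At the $l$th generating point of $P$, the function $g-\ell$ equals $\psi(l)$. The generating points have distinct $t$, and $-t^2$ is strictly concave in $t$. So $g-\ell$ is positive at every proper convex combination of them, and $\ell$ is a minorant with exactly four contact points. These are affinely independent, because a nonzero combination of $1,z,z^2,z^5$ has at most three positive roots.

Thus $g$ has $\binom{N-2}2$ distinct simplicial minorants. Every nonconvex quadratic $q$ on $\R^3$ is equivalent to $-t^2+q_0(w,y)/\nu$ for a fixed form $q_0$ and all $\nu\geq1$. Lemma~\ref{l:stable} gives
\[V_q(2N-4)\ge\binom{N-2}2.\]

\subsection{Values of the exponents}

Table~\ref{tab:exp} compares the bounds. For $d=13$, the lower bound for $x_1x_2$ already exceeds the exact exponent for concave quadratics.

\begin{table}[ht]
\centering
\caption{Exponents of $n$. The second column bounds the number of distinct quadratics in the conjugate. The last four columns concern $V_q(n)$.}\label{tab:exp}
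\begin{tabular}{@{}rrrrrr@{}}\toprule
$d$ & Quadratics & Concave & $x_1x_2$ & Indefinite, $p$ positive & Any $q$\\
 & (upper) & (exact) & (lower) & eigenvalues (lower) & (upper)\\\midrule
3 & 1 & 2 & 2 & 2 \ ($p=1$) & 4\\
4 & 2 & 4 & 4 & 4 \ ($p=1$) & 10\\
13 & 6 & 42 & 48 & 48 \ ($p=1$) & 84\\
50 & 25 & 625 & 768 & 864 \ ($p=2$) & 1275\\
100 & 50 & 2500 & 3234 & 3840 \ ($p=4$) & 5050\\\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{t:explicit} also applies when $d$ grows. For every $d\ge4$, there is a polytope with at most $5d(d+1)$ facets over which the convex envelope of $-x_1^2$ has at least $2^{\lfloor d^2/4\rfloor}$ affine pieces. Over the unit cube, the envelope of a concave quadratic has at most $d!$ affine pieces, since the region of each contains a lattice simplex of volume at least $1/d!$.

\section{Conclusion}\label{s:conclusion}

For one quadratic over one polytope, the count of formulas conjectured in~\cite{KL1} holds in every dimension. From three variables on, the subdivision can be much larger than that count. Its number of vertices has worst-case exponent exactly $\lfloor d^2/4\rfloor$ for nonaffine concave quadratics. With one negative and $\lfloor\sqrt d\rfloor$ positive eigenvalues, the exponent of $V_q$ is asymptotically twice as large.

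An extension of~\cite{KL1} that builds the convex envelope of each piece, or stores all vertices of the conjugate, must pay this cost. Formula~\eqref{eq:max} avoids it, since it describes the conjugate implicitly with $O(n^{\lfloor d/2\rfloor})$ quadratics.

\subsection{Future Work}

We have not determined the exact exponent for any indefinite quadratic with $d\ge3$. In Theorem~\ref{t:main}(iv), the upper and lower exponents differ by $O(d^{3/2})$. For a fixed number $p$ of positive eigenvalues, our lower exponent is asymptotic to $\frac{p+1}{p+2}\cdot\frac{d^2}2$. This is optimal for $p=0$, and we do not know whether it is optimal for $p\ge1$.

Our polytopes have nearly parallel facets, and we have not bounded the bit size of their coefficients. It would be useful to know how large $V(q+I_P)$ can be when the coefficients are small integers.

\end{document}
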